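# Laws of Large Numbers with Sharp Rates for Random Linear Programs under Negative Association

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the optimal value $\mu$ of a linear program with $m$ random constraints and $n$ variables to the value $\mu^0$ of the mean program. Each row and each column of the matrix is negatively associated, $m$ and $n$ are comparable, and the mean program has a bounded value and evenly spread primal and dual solutions. In this model Fakoor and Zare obtained a weak law from moments of order above 2 and a strong law from moments of order above 6. We show that a first moment suffices when the mean coefficients are bounded. Uniform integrability gives the weak law, and domination by an integrable variable gives the strong law for errors taken from one infinite array. The same assumptions on $p$th powers give $n^{(1-1/p)^2}(\mu-\mu^0)\to0$ for $1\le p<2+\sqrt2$, and an error $O(\sqrt{\log n/n})$ for larger $p$. For unrestricted means the exponent is $1-2/p$, where $2\le p<4$. The rates in probability are best possible.

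**Keywords:** Random linear programs; Negative association; Laws of large numbers; Rates of convergence; Matrix games

## 1. Introduction

The coefficients of a large linear program are seldom known exactly. One hopes that their errors average out in the optimal value. This is less evident than for a sum, because one very large error can make the intended solution badly infeasible. We ask how heavy the tails of the errors may be, and how fast their effect disappears.

Prékopa [8] proved weak and strong laws of large numbers for programs with independent coefficients. Fakoor and Zare [5] extended them to the following kind of dependence, which goes back to [2] and [7].

**Definition.** Random variables $X_1,\dots,X_n$ are *negatively associated* (NA) if $\operatorname{Cov}(f,g)\le0$ whenever $f$ and $g$ are coordinatewise nondecreasing functions of disjoint subfamilies and the covariance exists.

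Let $A=(a_{ik})$ be a random $m\times n$ matrix with mean $A^0=(a^0_{ik})$ and errors $\xi_{ik}=a_{ik}-a^0_{ik}$. Positive costs and right-hand sides can be scaled to 1, so we consider

$$\mu=\sup\{x_1+\dots+x_n:\ Ax\le\mathbf 1,\ x\ge0\}, \tag{1}$$

$$\mu^0=\sup\{x_1+\dots+x_n:\ A^0x\le\mathbf 1,\ x\ge0\}. \tag{2}$$

We allow $\mu=\infty$, but assume throughout that $\mu^0\le\delta$ for a constant $\delta$. Let $x^0$ and $y^0$ be optimal solutions of (2) and its dual. Then $\lambda=x^0/\mu^0$ and $\gamma=y^0/\mu^0$ are probability vectors. The following conditions are those of [5]; the positive constants $L,\alpha,\beta$ do not depend on $m,n$.

- **(H1)** Each row of $A$ is NA, and each column of $A$ is NA.
- **(H2)** $\lambda_k\le L/n$ and $\gamma_i\le L/m$ for all $k,i$.
- **(H3)** $\alpha\le m/n\le\beta$.

Under these conditions we lower the required order of moments as follows. An order $p$ means uniform integrability of $|\xi_{ik}|^p$ in the first line, and domination by a variable in $L^p$ in the others.

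| | Fakoor and Zare | Here, arbitrary means | Here, bounded means |
|---|---|---|---|
| Weak law | $>2$ | $2$ | $1$ |
| Strong law, one infinite array | $>6$ | $2$ | $1$ |
| Strong law, errors depending on $m,n$ | $>6$ | $4$ | $3$ ($1$ if all entries are jointly NA) |

We also find the optimal rate in the weak law, and for bounded means we give an estimate that needs neither (H2) nor (H3). Sums of NA variables obey the same moment bounds as independent sums, but this parallel fails for linear programs. For bounded means and $1<p<2+\sqrt2$, the worst-case rate under NA is slower by a power of $n$ than under independence.

Recent work gives finer information on more special models. Bakhshi, Ostrowski and Tikhomirov [3] and Abdalla, Vershynin and Zou [1] treat independent centred coefficients, with free variables and $m/n\to\infty$. For square games with i.i.d. entries, the value fluctuates on the scale $1/n$; see Cosson and Massoulié [4] for Gaussian entries and Zhou [12] for symmetric entries of finite variance. These results do not cover a general mean matrix or dependent errors. For that problem [5] is the closest work we know.

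The proof in [5], which follows [8], inserts $\lambda$ and $\gamma$ unchanged into the random program. We first remove a small random set of their coordinates. Taming all rows of a heavy-tailed i.i.d. matrix by damping or removing a few columns is an idea of Rebrova and Tikhomirov [9] and Rebrova and Vershynin [10]. Concentration of NA sums after discarding a few terms was studied by Harris, Pensyl, Srinivasan and Trinh [6]. Section 1.1 develops the form of these ideas that we need. Section 2 contains the theorems and the examples showing sharpness.

### 1.1. Preliminaries

The letters $c,C$ denote positive constants that may change from line to line and never depend on $m,n$. Let $\Delta_n$ be the set of probability vectors in $\mathbb R^n$, and let

$$v(A)=\min_{x\in\Delta_n}\max_i(Ax)_i=\max_{y\in\Delta_m}\min_k(A^Ty)_k .$$

Then $1/\mu=\max\{v(A),0\}$ and $v(-A^T)=-v(A)$. Write $v^0=1/\mu^0$, and let $B$ be an upper bound for all $|a^0_{ik}|$. We have

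$$A^0\lambda\le v^0\mathbf 1,\qquad (A^0)^T\gamma\ge v^0\mathbf 1,\qquad |v^0|\le B. \tag{3}$$

Since $v^0\ge1/\delta$,

$$|v(A)-v^0|\le t\le \frac1{2\delta}\quad\text{implies}\quad|\mu-\mu^0|\le2\delta^2t. \tag{4}$$

We use the following facts from [7]. Nondecreasing functions of disjoint parts of an NA family are NA. If these functions are nonnegative, the mean of their product is at most the product of their means. The negative of an NA family is NA, as is a union of independent NA families. Multinomial vectors and Gaussian vectors with nonpositive correlations are NA.

**Lemma 1.** Let $X_1,\dots,X_n$ be NA with mean zero, and put $S=\sum X_k$ and $V=\sum EX_k^2$.

(a) For $r>2$, $\ E|S|^r\le C_r\big(V^{r/2}+\sum E|X_k|^r\big)$.

(b) If $|X_k|\le b$ for all $k$, then $P(S\ge t)\le\exp\{-t^2/(2V+bt)\}$ for $t>0$.

Part (a) is due to Shao [11]. Part (b) is Bernstein's inequality. Its usual proof applies because $Ee^{uS}\le\prod Ee^{uX_k}$ for $u\ge0$.

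For $z\in[0,\infty)^n$, let $N(z)$ be the least number of coordinates whose removal leaves a sum of at most 1. The function $N$ does not decrease when a coordinate is increased or appended.

**Lemma 2.** Let $z_1,\dots,z_n$ be nonnegative and NA, with $\sum Ez_k\le1/10$. Then $P(N(z)\ge j)\le4^{-j}$ for every integer $j\ge1$, and for every $q\ge1$,

$$EN(z)\le C_q\sum_kE\min(z_k,1)^q .$$

**Proof of Lemma 2.** Put $S_j=\sum_k\min(z_k,1/j)$. We claim that $N(z)\ge j$ implies $S_j\ge1$. This is clear if at least $j$ coordinates exceed $1/j$. Otherwise remove the at most $j-1$ coordinates that do. The remaining ones have sum greater than 1, and they enter $S_j$ unchanged.

The variable $jS_j$ is a sum of NA variables with values in $[0,1]$, and its mean is at most $j/10$. Since $10^x\le1+9x$ on $[0,1]$,

$$P(S_j\ge1)\le10^{-j}E\,10^{jS_j}\le10^{-j}e^{9j/10}\le4^{-j}.$$

For the second assertion put $\Theta=\sum E\min(z_k,1)^q$. This sum is nonincreasing in $q$, so we may assume $q\ge2$. Let $V_j=\sum E\min(z_k,1/j)^2$. Then $V_j\le1/j$, and Hölder's inequality gives

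$$V_j^{q-1}\le\Big(\sum Ez_k\Big)^{q-2}\Theta\le\Theta .$$

With $r=2q+2$ we therefore have $V_j^{r/2}\le\Theta/j^2$. Also $\sum E\min(z_k,1/j)^r\le\Theta/j^2$. Markov's inequality and Lemma 1(a) yield

$$P(N(z)\ge j)\le P(S_j-ES_j\ge9/10)\le C_q\Theta/j^2 .$$

Summing over $j$ finishes the proof. ∎

Now let $\varepsilon,M>0$ satisfy

$$\max_{i,k}E(|\xi_{ik}|-M)^+\le\varepsilon/10. \tag{5}$$

Define

$$u_{ik}=\max\{-M,\min(\xi_{ik},M)\},\qquad z_{ik}=\lambda_k(\xi_{ik}-M)^+/\varepsilon,$$

$$U=\max_i\sum_k\lambda_ku_{ik},\qquad N_i=N(z_{i1},\dots,z_{in}),\qquad T=\sum_iN_i,$$

and the deterministic quantities

$$w=\max_k\lambda_k,\qquad\sigma^2=\max_{i,k}Eu_{ik}^2,\qquad h=\max\Big\{1,\frac{\varepsilon}{2w(M+2B+\varepsilon)}\Big\}.$$

Here $T$ bounds the number of columns to be removed, and we can afford to remove fewer than $h$.

**Lemma 3.** Suppose that each row of $A$ is NA and that (5) holds.

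(a) If $U\le2\varepsilon$ and $T<h$, then $v(A)\le v^0+7\varepsilon$.

(b) $P(U>2\varepsilon)\le me^{-Q}$, where $Q=\dfrac{\varepsilon^2}{2w(\sigma^2+M\varepsilon)}$.

(c) For every $q\ge1$, $\ P(T\ge h)\le\dfrac{C_q}{h}\displaystyle\sum_{i,k}E\min(\lambda_k|\xi_{ik}|/\varepsilon,1)^q$.

**Proof of Lemma 3.** (a) For each row $i$ choose $N_i$ columns as in the definition of $N$. Let $D$ be the union of these sets, so that $\sum_{k\notin D}z_{ik}\le1$ for every $i$. Put $d=\sum_{k\in D}\lambda_k\le wT$. Since $T<h$, either $T=0$ or $d\le\varepsilon/(2(M+2B+\varepsilon))$. In both cases $d\le1/2$ and $(M+2B)d\le\varepsilon/2$.

Define $x\in\Delta_n$ by $x_k=\lambda_k/(1-d)$ outside $D$ and $x_k=0$ on $D$. We have $\lambda_k\xi_{ik}\le\lambda_ku_{ik}+\varepsilon z_{ik}$ and $a^0_{ik}-v^0+u_{ik}\ge-(M+2B)$. Hence, by (3), for every $i$,

$$\begin{aligned}(1-d)\big((Ax)_i-v^0\big)&\le\sum_{k\notin D}\lambda_k(a^0_{ik}-v^0+u_{ik})+\varepsilon\\&\le(A^0\lambda)_i-v^0+U+(M+2B)d+\varepsilon\le\tfrac72\varepsilon .\end{aligned}$$

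(b) By (5), $|Eu_{ik}|\le\varepsilon/10$. For fixed $i$, the variables $\lambda_k(u_{ik}-Eu_{ik})$ are NA and bounded by $2wM$, and their variances sum to at most $w\sigma^2$. Apply Lemma 1(b) with $t=\varepsilon$ and sum over $i$.

(c) By (5), Lemma 2 applies to each row of $(z_{ik})$. Now use Markov's inequality. ∎

The proof does not use the sign of $v^0$. Under (H1) it therefore applies to $(-A^T,\gamma,-v^0)$ in place of $(A,\lambda,v^0)$, and then bounds $v(A)$ from below. We call this step *transposition*.

## 2. Results

Limits are taken along an infinite set of pairs $(m,n)$. Unless stated otherwise, both the means and the errors may depend on the pair, and uniform integrability refers to all $i,k,m,n$. The means are *bounded* if $B$ can be chosen independently of $m,n$. The errors are *dominated* by $Z\ge0$ if $P(|\xi_{ik}|>t)\le P(Z>t)$ for all $t$ and all indices.

**Theorem 1.** Assume (H1)–(H3) and one of the following:

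(I) the means are bounded, $p\ge1$ and $\theta=(1-1/p)^2$;

(II) the means are arbitrary, $p\ge2$ and $\theta=1-2/p$.

(a) Suppose that the variables $|\xi_{ik}|^p$ are uniformly integrable. If $\theta<1/2$, then

$$n^{\theta}(\mu-\mu^0)\to0 \tag{6}$$

in probability. If $\theta\ge1/2$, there is a constant $C$ such that, with probability tending to 1,

$$|\mu-\mu^0|\le C\sqrt{\log n/n}. \tag{7}$$

(b) Suppose that the error matrices are the upper left corners of one infinite array, and are dominated by $Z$ with $EZ^p<\infty$. If $\theta<1/2$, then (6) holds almost surely. If $\theta\ge1/2$, then almost surely (7) holds for all but finitely many pairs.

The condition $\theta<1/2$ means $p<2+\sqrt2$ in case (I) and $p<4$ in case (II).

**Proof of Theorem 1.** If $\theta>1/2$, lower $p$ until $\theta=1/2$; the hypotheses persist. In both parts the $|\xi_{ik}|^p$ are uniformly integrable, so $K=\sup E|\xi_{ik}|^p$ is finite.

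Let $s$ be the power of 2 with $s\le n<2s$. We may assume $s\ge4$. For a fixed $t>0$ put

$$\varepsilon=\begin{cases}ts^{-\theta},&\theta<1/2,\\ t\sqrt{\log s/s},&\theta=1/2,\end{cases}\qquad M=M_0s^{\theta/(p-1)},$$

where the last exponent is read as 0 when $p=1$. Choose the constant $M_0\ge1$ so that

$$E(|\xi_{ik}|-M)^+\le\varepsilon/(20L). \tag{8}$$

For $p>1$ this is possible because the left side is at most $KM^{1-p}$. For $p=1$ it is possible by uniform integrability. As $L\ge1$, (8) implies (5). Constants below may depend on $t$.

*The truncated part.* We show that

$$\sum_{m,n}P(U>2\varepsilon)<\infty. \tag{9}$$

Note that $w\le L/s$. If $p<2$, we are in case (I) and $M=M_0s^{(p-1)/p^2}$. Both $M\varepsilon$ and $\sigma^2\le KM^{2-p}$ are then $O(s^{(p-1)(2-p)/p^2})$, which gives $Q\ge cs^{1/p}$.

If $p\ge2$ and $\theta<1/2$, then $\sigma^2\le K^{2/p}$ and $M\varepsilon$ is bounded, so $Q\ge cs^{1-2\theta}$.

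If $\theta=1/2$, then $p>2$ and $M\varepsilon\to0$. In this case we take $t^2=8L(K^{2/p}+1)$, which gives $Q\ge4\log s$ for large $s$.

Each $s$ corresponds to $O(s^2)$ pairs, all with $m=O(s)$. Thus Lemma 3(b) proves (9) in every case.

*The removed columns.* In case (I),

$$h\ge cs\varepsilon/M\ge cs^{1-\theta-(p-1)/p^2}=cs^{1/p}=:h_s .$$

In case (II), $h\ge h_s:=1$. Put $\tau=s^{1-\theta}$. Then $\tau^p=s^{2-1/p}$ in case (I) and $\tau^p=s^2$ in case (II), so in both cases $s^2/h_s\le C\tau^p$. Since $\lambda_k/\varepsilon\le C/\tau$, Lemma 3(c) gives

$$P(T\ge h)\le C\tau^p\max_{i,k}E\min(|\xi_{ik}|/\tau,1)^{p+1}\le C\max_{i,k}E\big[|\xi_{ik}|^p\min(|\xi_{ik}|/\tau,1)\big].$$

The right side tends to zero by uniform integrability. By (9) and Lemma 3(a), $v(A)\le v^0+7\varepsilon$ with probability tending to 1.

Under the assumptions of (b), define

$$T_s^*=\sum_{i\le2\beta s}N\Big(\Big(\frac{L(\xi_{ik}-M)^+}{s\varepsilon}\Big)_{k\le2s}\Big).$$

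By monotonicity of $N$, we have $T\le T_s^*$ simultaneously for all pairs with $s\le n<2s$. Every finite part of the array lies in one of the error matrices, so the rows in this sum are NA. By (8), Lemma 2 applies to them, and as above

$$P(T_s^*\ge h_s)\le C\tau^pE\min(Z/\tau,1)^{p+1}=C\,E\min(Z^{p+1}/\tau,\tau^p).$$

As $s$ runs through the powers of 2, $\tau$ runs through an increasing geometric progression. Splitting the sum at $\tau=Z$ gives $\sum_sP(T_s^*\ge h_s)\le CEZ^p<\infty$. By (9), the Borel–Cantelli lemma and Lemma 3(a), almost surely $v(A)\le v^0+7\varepsilon$ for all but finitely many pairs.

In both parts, transposition and (H3) give the corresponding lower bound for $v(A)$, and (4) transfers the bounds to $\mu$. If $\theta=1/2$, this is (7). If $\theta<1/2$, let $t\to0$ along a sequence to obtain (6). ∎

The next theorem gives the strong law with no relation between programs of different sizes.

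**Theorem 2.** Assume (H1)–(H3) and one of the following:

(a) the means are bounded, the errors are uniformly integrable, and the $mn$ entries of each matrix are jointly NA;

(b) the means are bounded and the errors are dominated by $Z$ with $EZ^3<\infty$;

(c) the errors are dominated by $Z$ with $EZ^4<\infty$.

Then $\sum_{m,n}P(|\mu-\mu^0|>t)<\infty$ for every $t>0$, and so $\mu-\mu^0\to0$ almost surely. In case (a), $P(|\mu-\mu^0|>t)\le e^{-c(t)n}$ for large $n$, with $c(t)>0$.

**Proof of Theorem 2.** Fix a small $\varepsilon>0$ and a constant $M$ satisfying (5). Lemma 3(b) gives $P(U>2\varepsilon)\le me^{-cn}$. By Lemma 3(a), transposition and (4), it remains to estimate $P(T\ge h)$. We always have $h\ge1$, and $h\ge cn$ when the means are bounded.

In case (a), Lemma 2 with $q=2$ and uniform integrability give

$$EN_i\le Cn\max_kE\min(|\xi_{ik}|/n,1)^2\le\kappa_n,$$

where $\kappa_n\to0$ does not depend on $i$ or $m$. By the tail bound of Lemma 2 and dominated convergence,

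$$Ee^{N_i}\le1+\sum_{j\ge1}e^j\min(\kappa_n,4^{-j})=1+o(1).$$

The $N_i$ are nondecreasing functions of disjoint sets of entries. Therefore

$$P(T\ge h)\le e^{-h}\prod_iEe^{N_i}\le e^{-cn+o(n)}.$$

In cases (b) and (c), put $p=3$ and $p=4$ respectively. Lemma 3(c) gives $P(T\ge h)\le Cn^{p-2}E\min(Z/n,1)^{p+1}$. There are $O(n)$ values of $m$ for each $n$, so

$$\sum_{m,n}P(T\ge h)\le C\,E\sum_nn^{p-1}\min(Z/n,1)^{p+1}\le CEZ^p<\infty .\qquad∎$$

Bounded moments of any order greater than $p$ imply domination by a variable in $L^p$. Hence the weak law of [5] is contained in Theorem 1(a), case (II), and the strong law of [5] is contained in Theorem 2(c).

We now drop (H2) and (H3). Put

$$R(m,w)=(m^{1/p}w)^{1-1/p}+\sqrt{w\log m},\qquad\rho=R(m,\|\lambda\|_\infty)+R(n,\|\gamma\|_\infty).$$

**Theorem 3.** Let $m,n\ge2$ and $p>1$. Assume (H1), $E|\xi_{ik}|^p\le K$ and $|a^0_{ik}|\le B$. There is a constant $C_0=C_0(p,K,B,\delta)$ such that

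$$P(|\mu-\mu^0|>C_0t\rho)\le t^{-p^2/(p-1)}\qquad\text{whenever }t\ge1\text{ and }C_0t\rho\le1 .$$

In particular, if $K,B$ are fixed and (H2) holds, the weak law is valid whenever $m=o(n^p)$ and $n=o(m^p)$.

**Proof of Theorem 3.** We may assume $K\ge1$. Let $p'=p/(p-1)$, so that $p+p'=pp'=p^2/(p-1)$. Take $a\ge1$ with $a\rho\le1$, and put

$$\varepsilon=aR(m,w)\le1,\qquad M=(10K/\varepsilon)^{1/(p-1)}\ge1 .$$

Then (5) holds and $h\ge c\varepsilon^{p'}/w$. Since $\sum\lambda_k^p\le w^{p-1}$, Lemma 3(c) with $q=p$ gives

$$P(T\ge h)\le Cmw^p\varepsilon^{-pp'}\le Ca^{-pp'}.$$

If $p\ge2$, then $\sigma^2+M\varepsilon\le C$, so $Q\ge c\varepsilon^2/w\ge ca^2\log m$. If $p<2$, then $\sigma^2\le KM^{2-p}=M\varepsilon/10$, so

$$Q\ge c\varepsilon^{p'}/w\ge ca^{p'}m^{1/p}\ge ca^2\log m .$$

In both cases $P(U>2\varepsilon)\le\min(1,m^{1-ca^2})\le Ca^{-pp'}$. Lemma 3(a) and transposition now yield

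$$P(|v(A)-v^0|>7a\rho)\le C_1a^{-pp'}$$

for some $C_1\ge1$. Take $a=C_1t$ and $C_0=14C_1\max(1,\delta)^2$, and apply (4). ∎

The following examples show that these rates are attained.

**Theorem 4.** There are programs satisfying (H1), with $\mu^0=1$ and with $\lambda,\gamma$ uniform, of each of the following kinds.

(a) For $p\ge1$ and $m,n\ge2$: all means equal 1, all entries are jointly NA, $E|\xi_{ik}|^p\le2$, and

$$P\Big(1/\mu-1\ge\tfrac1{32}\min(1,m^{1/p}/n)^{1-1/p}\Big)\ge\tfrac12 .$$

(b) For $m,n\ge2$: all means equal 1, each error is standard normal, and for an absolute constant $c>0$,

$$P\big(1/\mu-1\ge c\sqrt{\log m/n}\big)\ge\tfrac14 .$$

(c) For $p\ge2$, $n\ge8$ and $m=2n$: the errors are independent, $E|\xi_{ik}|^p\le2$, and

$$P\big(1/\mu-1\ge\tfrac18n^{2/p-1}\big)\ge\tfrac12 .$$

**Proof of Theorem 4.** The moment bounds in (a) and (c) will follow from $E|\mathbf 1_F-P(F)|^p\le2P(F)$, valid for any event $F$.

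(a) Put

$$\omega=\tfrac14\min\{1,(m-1)^{1/p}/n\},\qquad\pi=\frac{\omega}{m-1},\qquad G=\omega^{-1/p},\qquad H=\tfrac12\pi^{-1/p}.$$

Let $J_1,\dots,J_n$ be independent, with $P(J_k=1)=1-\omega$ and $P(J_k=i)=\pi$ for $2\le i\le m$. Define

$$\xi_{1k}=G\big(\mathbf 1\{J_k=1\}-1+\omega\big),\qquad\xi_{ik}=H\big(\mathbf 1\{J_k=i\}-\pi\big)\quad(i\ge2).$$

Each column is a coordinatewise increasing image of a multinomial vector, and the columns are independent. Thus all entries are jointly NA.

Let $I=\{J_1,\dots,J_n\}\setminus\{1\}$. Since $E|I|\le n\omega$, with probability at least $1/2$ we have $|I|\le\frac12(m-1)^{1/p}=H/G$. Suppose that this happens. If $I$ is empty, every error in the first row equals $\omega^{1-1/p}$. Otherwise let $y\in\Delta_m$ give mass $1/2$ to row 1 and spread the rest evenly over $I$. For every $k$,

$$2\sum_iy_i\xi_{ik}=G\omega-H\pi+\mathbf 1\{J_k\ne1\}\Big(\frac H{|I|}-G\Big)\ge\tfrac12\omega^{1-1/p}.$$

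In either case $v(A)\ge1+\frac14\omega^{1-1/p}$. Finally, $\omega\ge\frac18\min(1,m^{1/p}/n)$.

(b) Let $g_1,g_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^n$, and let $\bar g_j$ be the average of the coordinates of $g_j$. Take $g_j$ as error row $2j-1$ and $2\bar g_j\mathbf 1-g_j$ as error row $2j$, stopping after $m$ rows.

The map $g\mapsto2\bar g\mathbf 1-g$ is orthogonal, so each row has independent standard normal entries. Each column is Gaussian with correlations $0$ or $2/n-1\le0$. Hence (H1) holds. Averaging rows $2j-1$ and $2j$ shows that

$$v(A)\ge1+\max_{j\le m/2}\bar g_j .$$

The variables $\sqrt n\,\bar g_j$ are independent and standard normal. For a small absolute $c$, their maximum exceeds $c\sqrt{\log m}$ with probability at least $1/4$.

(c) Index the rows by $(j,\pm)$, $1\le j\le n$, and let $a^0_{(j,\pm),k}=1\pm(n\mathbf 1\{k=j\}-1)$. Every row and column of $A^0$ has average 1. So $\mu^0=1$ and the uniform vectors are optimal. Let $\xi_{ik}=n^{2/p}(\chi_{ik}-n^{-2})$, where the $\chi_{ik}$ are independent Bernoulli variables of mean $n^{-2}$.

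With probability at least $1-e^{-2}$ one of these variables equals 1, say in column $k$ and in one of the rows $(j,\pm)$. Let $x\in\Delta_n$. If $x_k\le1/(2n)$, then $(Ax)_{(k,-)}\ge\frac32-n^{2/p-2}$. If $x_k>1/(2n)$, then the average of $(Ax)_{(j,+)}$ and $(Ax)_{(j,-)}$ is at least $1+\frac14n^{2/p-1}-n^{2/p-2}$. Both bounds are at least $1+\frac18n^{2/p-1}$. ∎

**Remark.** If $1/\mu\ge1+t$ with $0<t\le1$, then $\mu^0-\mu\ge t/2$ in these examples. Multiplying the errors in (a), with $m=n$, or in (c) by numbers $t_n\in(0,1]$ multiplies the lower bounds by $t_n$, by the same proofs. If $t_n\to0$, the $p$th powers become uniformly integrable. Thus $n^\theta$ in Theorem 1(a) cannot be replaced by any sequence of larger order, in either case. By (b), the order in (7) cannot be improved.

Part (a) with $p=1$ and part (c) with $p=2$ show that the weak law can fail if uniform integrability is weakened to boundedness of the same moment.

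Parts (a) and (b), together with the negative transposes of their error matrices, show that Theorem 3 has the right order whenever $\lambda,\gamma$ are uniform and $\rho\le1$. They also show that the conditions $m=o(n^p)$ and $n=o(m^p)$ cannot be relaxed. We do not claim that the orders 3 and 4 in Theorem 2 are optimal.

Finally, we show that the slow rate in Theorem 4(a) is caused by dependence.

**Proposition 1.** Assume (H2) and (H3). Suppose that the means are bounded, the entries are independent, and $E|\xi_{ik}|^p\le K$ for some $p>1$. Then, with probability tending to 1,

$$|\mu-\mu^0|\le C\big(n^{1/p-1}\log n+\sqrt{\log n/n}\big).$$

For $1<p<2+\sqrt2$, this is smaller than $n^{-(1-1/p)^2}$ by a power of $n$.

**Proof of Proposition 1.** We may assume $K\ge1$. Put $M=(2Km)^{1/p}$ and $F_k=\{\max_i|\xi_{ik}|\le M\}$, so that $P(F_k)\ge1/2$. Let $W_k=\mathbf 1_{F_k}/P(F_k)$. Then $EW_k=1$, and independence within the column gives

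$$|EW_k\xi_{ik}|=\frac{|E\xi_{ik}\mathbf 1\{|\xi_{ik}|>M\}|}{P(|\xi_{ik}|\le M)}\le2KM^{1-p}\le CM/n .$$

For fixed $i$, the variables $\lambda_kW_k(a_{ik}-v^0)$ are independent and bounded by $CM/n$. By (3), their means sum to at most $CM/n$. Their variances sum to at most $C(1+M^{2-p})/n\le C(1/n+M^2/n^2)$. By Lemma 1(b) and a union bound, with probability tending to 1,

$$\max_i\sum_k\lambda_kW_k(a_{ik}-v^0)\le C\big(M\log n/n+\sqrt{\log n/n}\big).$$

Chebyshev's inequality gives $\sum_k\lambda_kW_k\to1$ in probability. Normalizing $(\lambda_kW_k)_k$ to a probability vector therefore bounds $v(A)-v^0$ from above. The same argument for $-A^T$, followed by (4), completes the proof. ∎
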